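# Positive Definite Secant Methods for the Extended Problem of Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first order conditions of a constrained problem, taken as equations in the variables and the multipliers together, have an indefinite Jacobian. The BFGS and DFP updates have therefore been considered unusable on them. We show that they can be used once one block of the secant pair is exchanged and a shift is added. The result is a diagonalized multiplier method that keeps one positive definite matrix, needs one gradient and one constraint evaluation per step, and never forms the constraint Jacobian.

We assume the standard second order conditions and a penalty constant that makes the augmented Hessian positive definite. The BFGS, DFP and Hoshino versions then converge locally and q-superlinearly in $(x,\lambda)$ from every positive definite initial matrix. For the Hoshino update, and for BFGS started from a sufficiently large matrix, $k\ge CN\log\kappa$ steps multiply the error by at most $(CN\log\kappa/k)^{k/2}$. Here $N$ is the number of unknowns, and $\kappa$ bounds the scaling and conditioning of the problem and the initial data.

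We also treat convex programs and convex-concave problems that have a saddle point, given a local Lipschitz constant $L_2$ for the second derivatives. A proximal form of the Hoshino version converges from any starting point. Up to logarithmic factors it reaches residual $\delta$ in $N+R\sqrt{NL_2/\delta}$ evaluations, where $R$ bounds the initial distance to a solution and a scaled initial residual. Under an error bound the convergence is r-superlinear.

**1. Introduction.** We study secant methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. Put $N=n+m$ and

$$L(x,\lambda,c)=f(x)+g(x)^t\lambda+\tfrac c2\,g(x)^tg(x).$$

The *extended problem* is the system of $N$ equations

$$\nabla_xL(x,\lambda,c)=0,\qquad g(x)=0. \tag{1.2}$$

Write $p_k=\nabla_xL(x_k,\lambda_k,c)$ and $g_k=g(x_k)$. A diagonalized multiplier method, in the sense of Tapia [28], alternates one multiplier update with one quasi-Newton step in $x$. In the theory of Fontecilla, Steihaug and Tapia [10], q-superlinear convergence is obtained with the Newton multiplier update

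$$\lambda_{k+1}=\lambda_k+(\nabla g_k^tH_k\nabla g_k)^{-1}(g_k-\nabla g_k^tH_kp_k), \tag{1.3}$$

where $H_k$ approximates $(\nabla_x^2L)^{-1}$. This update requires all $m$ constraint gradients and a new factorization at every step.

A secant method applied directly to (1.2) would need neither. Two objections to that approach are recorded in [10]. The Jacobian of (1.2) is indefinite, which rules out BFGS and DFP, and there is no minimization problem to guide the iteration. Our purpose is to remove the first objection and, for convex problems, to supply the global convergence that the second one puts in doubt.

We consider the following *exchange method*.

Given $x_0$, $\lambda_0$, a number $\varepsilon_{-1}>0$ and a symmetric positive definite $G_0$ of order $N$.

For $k=0,1,\dots$, partition $G_k=\begin{pmatrix}H_k&K_k\\K_k^t&D_k\end{pmatrix}$ with $H_k$ of order $n$, and set

$$\varepsilon_k=\text{the first of }\varepsilon_{k-1},\ \tfrac12\varepsilon_{k-1},\ \tfrac14\varepsilon_{k-1},\dots\text{ for which }D_k-2\varepsilon_kI\text{ is positive definite}, \tag{1.4}$$

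$$\lambda_{k+1}=\lambda_k+(D_k-\varepsilon_kI)^{-1}(g_k+K_k^tp_k), \tag{1.5}$$

$$x_{k+1}=x_k-H_kp_k+K_k(\lambda_{k+1}-\lambda_k), \tag{1.6}$$

$$\hat s_k=\begin{pmatrix}p_{k+1}-p_k\\ \lambda_{k+1}-\lambda_k\end{pmatrix},\qquad \hat y_k=\begin{pmatrix}x_{k+1}-x_k\\ g_k-g_{k+1}+\varepsilon_k(\lambda_{k+1}-\lambda_k)\end{pmatrix}, \tag{1.7}$$

$$G_{k+1}=\text{a secant update of }G_k\text{ with }G_{k+1}\hat s_k=\hat y_k. \tag{1.8}$$

In (1.8) we use one of three classical formulas. With $a=\hat s^tG\hat s$, $b=\hat s^t\hat y$ and $\Pi=I-\hat s\hat y^t/b$, they are

$$G_+=G-G\hat s\hat s^tG/a+\hat y\hat y^t/b\qquad\text{(BFGS)}, \tag{1.9}$$

$$G_+=\Pi^tG\Pi+\hat y\hat y^t/b\qquad\text{(DFP)}, \tag{1.10}$$

$$G_+=G-(\hat y+G\hat s)(\hat y+G\hat s)^t/(a+b)+2\hat y\hat y^t/b\qquad\text{(Hoshino [16])}. \tag{1.11}$$

A step evaluates $g$ and the gradient of one scalar function. Since $G_k$ changes by rank two, the factorizations in (1.4) and (1.5) can be updated. A step in which $\varepsilon_k$ does not change therefore costs $O(N^2)$ operations.

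We now explain the choice (1.7), review earlier work, and outline the paper.

The vector $\hat s_k$ contains a gradient difference where one expects the step in $x$, and $\hat y_k$ contains that step. The reason is found in the function

$$d(p,\lambda)=\max_x\,\{p^tx-L(x,\lambda,c)\},$$

with the maximum taken near the solution. This function is convex in $(p,\lambda)$, and the multiplier method minimizes $d(0,\cdot)$. A gradient of $d(0,\cdot)$ costs an exact minimization of $L$, which a diagonalized method never performs. However, *every* nearby pair $(x,\lambda)$ gives an exact gradient of $d$: at $p=\nabla_xL(x,\lambda,c)$ that gradient is $(x,-g(x))$.

Apart from the term in $\varepsilon_k$, then, (1.7) is an exact secant pair for a convex function. The Hessian of $d$ has the blocks $W^{-1}$, $-W^{-1}\nabla g$ and $\nabla g^tW^{-1}\nabla g$, where $W=\nabla_x^2L$. These are the matrices needed in (1.3) and in the step for $x$, and a single update works on all three. The Hessian has rank $n$ only. The term in $\varepsilon_k$ makes it definite, and (1.5) subtracts that term again.

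The local theory of secant methods is due to Broyden, Dennis and Moré [4]. It applies to (1.2) for the Broyden and PSB updates when the initial matrix is accurate. Lin, Ye and Zhang [20] give explicit rates for Broyden's method under the same restriction. Line searches can remove the restriction (Griewank [12]), but without an explicit rate.

For (1.1), the results on BFGS and DFP of Han [14], Tapia [28, 29], Glad [11], Boggs, Tolle and Wang [3] and [10] concern approximations of the Hessian in $x$ and use $\nabla g$. The recent bounds for linear constraints in [32] assume a feasible start. Griewank and Walther [13] avoid forming $\nabla g$ by means of adjoint based rank one updates. Hicken, Meng and Dener [15] do so with a multisecant update.

For unconstrained minimization, Rodomanov and Nesterov [26] showed that BFGS becomes superlinear after $O(n\log\kappa)$ steps. For saddle problems, Asl, Lu and Yang [1] construct an analogue of PSB, and Liu and Luo [21] update the square of the Hessian using Hessian-vector products. The strongest explicit bounds we know for a quasi-Newton method using gradients alone are those of Jiang and Mokhtari [18], which cover all monotone equations. In the strongly monotone case their superlinear rate has the form $(\kappa^2N/k)^{k/2}$. In the monotone case they bound the gap by $O(\min\{1/k,\sqrt N/k^{5/4}\})$. Chen, Liu and Zhang [6] reuse exact Hessians and need about $N+(N/\delta)^{2/3}$ gradient equivalents for accuracy $\delta$.

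For saddle problems our results replace $\kappa^2$ by $\log\kappa$, and the last two bounds by $N+(N/\delta)^{1/2}$ evaluations, up to logarithms. We make no claim of optimality among all methods. Exact Jacobians allow a better exponent of $\delta$ [31], and cutting plane methods for convex-concave problems need only about $N\log(1/\delta)$ evaluations [17].

Several of our tools are borrowed. The exchange of blocks is the principal pivot transform [30], and its relation to saddle functions goes back to Rockafellar [24]. Shifted secant vectors appear in Li and Fukushima [19]. The trace and determinant potentials are those of Byrd and Nocedal [5] and of [26], and the third potential is the S-divergence [27]. The global method uses the proximal point framework [25], with a square root rule for the regularization as in [22] and a factor $N$ in that rule as in [6, 7]. We have not found the exchange used to construct a secant method.

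Section 2 describes the exchange and a truncation device. Section 3 estimates the three updates. Section 4 proves the local theorem for (1.1), without convexity, and Section 5 proves the global theorem for convex problems.

**2. Preliminaries.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|v|_G^2=v^tGv$. The symbol $\preceq$ denotes the semidefinite order. Let $\mathcal P$ be the set of symmetric positive definite matrices of order $N$.

For a function $\varphi(x,\lambda)$ put $z=(x,\lambda)$ and $F(z)=(\nabla_x\varphi,-\nabla_\lambda\varphi)$. The Jacobian $F'$ has the form

$$B=\begin{pmatrix}P&V\\-V^t&Q\end{pmatrix},\qquad P=P^t,\quad Q=Q^t. \tag{2.1}$$

Let $\mathcal S$ be the set of matrices (2.1) with $P$ and $Q$ positive definite. The symmetric part of such a $B$ is $S=\operatorname{diag}(P,Q)$.

The *exchange* of a pair $s=(s_1,s_2)$, $y=(y_1,y_2)$ is the pair

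$$\hat s=(y_1,s_2),\qquad \hat y=(s_1,y_2).$$

Note that $\hat s^t\hat y=s^ty$. The exchange of the matrix $B$ is

$$\hat B=\begin{pmatrix}P^{-1}&-P^{-1}V\\-V^tP^{-1}&Q+V^tP^{-1}V\end{pmatrix}. \tag{2.2}$$

LEMMA 2.1. *The map $B\mapsto\hat B$ is a bijection from $\mathcal S$ onto $\mathcal P$. If $G=\hat B$, then $y=Bs$ if and only if $\hat y=G\hat s$. Moreover,*

$$S^{-1}=\operatorname{diag}\big(G_{11},(G^{-1})_{22}\big), \tag{2.3}$$

*and for all $s$ and $y$,*

$$|y-Bs|_{S^{-1}}=|\hat y-G\hat s|_{G^{-1}}. \tag{2.4}$$

*Proof.* The Schur complement of $P^{-1}$ in (2.2) is $Q$. Hence $\hat B\in\mathcal P$, and $P$, $V$, $Q$ can be read off from any member of $\mathcal P$. Solving the first block of $y=Bs$ for $s_1$ gives $\hat y=G\hat s$. Multiplication verifies that

$$G^{-1}=\begin{pmatrix}P+VQ^{-1}V^t&VQ^{-1}\\Q^{-1}V^t&Q^{-1}\end{pmatrix}, \tag{2.5}$$

and (2.3) follows.

Let $r=y-Bs$. The pair $(s,Bs)$ has the exchange $\big(\hat s-(r_1,0),\ \hat y-(0,r_2)\big)$, so

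$$\hat y-G\hat s=(0,r_2)-G(r_1,0).$$

The two terms on the right are orthogonal in the inner product defined by $G^{-1}$. Their squared norms are $r_2^tQ^{-1}r_2$ and $r_1^tP^{-1}r_1$, which proves (2.4). $\square$

A poor initial matrix can produce long steps. We control them by evaluating $F$ only in a ball and extrapolating along rays. For a center $u$ and a radius $\Delta$ define

$$F^{u,\Delta}(z)=F(u)+\frac{F(u+t(z-u))-F(u)}{t},\qquad t=\min\{1,\Delta/|z-u|\}. \tag{2.6}$$

This map agrees with $F$ on the ball, and each of its values costs one value of $F$.

LEMMA 2.2. *Let $Z$ be convex and $u\in Z$. Suppose that $|F'(z)-A|\le\nu$ for all $z\in Z$ with $|z-u|\le\Delta$. Then $F^{u,\Delta}(z)-Az$ has Lipschitz constant $3\nu$ on $Z$.*

*Proof.* Put $e(w)=F(u+w)-F(u)-Aw$. Then $e(0)=0$, and $e$ has Lipschitz constant $\nu$ on the part of $Z-u$ where $|w|\le\Delta$. Take $w,w'\in Z-u$ with $|w|\le|w'|$ and $w'\ne0$, and let $t\ge t'$ be their factors in (2.6). We have

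$$\frac{e(t'w')}{t'}-\frac{e(tw)}t=\frac{e(t'w')-e(t'w)}{t'}+\frac{e(t'w)-e(tw)}t+\Big(\frac1{t'}-\frac1t\Big)e(t'w).$$

The norm of the right side is at most $\nu|w'-w|+2\nu|w|(1-t'/t)$. Since $t|w|\le t'|w'|$, we also have $|w|(1-t'/t)\le|w'|-|w|\le|w'-w|$. $\square$

**3. Estimates for the updates.** In this section $G=\hat B\in\mathcal P$, the pair $(s,y)$ satisfies $b=s^ty>0$, and $G_+$ is given by one of (1.9)–(1.11). We denote by $S_+$ the matrix (2.3) belonging to $G_+$. Put $h=\hat y^tG^{-1}\hat y$, so that $ah\ge b^2$. By (2.4), the *defect* of $G$ on the pair has the two expressions

$$\omega=\frac{|y-Bs|^2_{S^{-1}}}{s^ty}=\frac ab+\frac hb-2. \tag{3.1}$$

We use the following standard facts (see [9, 16]).

- Each update lies in $\mathcal P$, satisfies $G_+\hat s=\hat y$, and differs from $G$ by rank at most two.
- The Hoshino matrix lies between the BFGS matrix, which is the smallest, and the DFP matrix.
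- Replacing $(G,G_+,\hat s,\hat y)$ by $(G^{-1},G_+^{-1},\hat y,\hat s)$ interchanges (1.9) and (1.10) and preserves (1.11). We call this *duality*.
- The ratio $\det G_+/\det G$ equals $b/a$, $h/b$ and $(b+h)/(a+b)$, respectively.

The first part of the next lemma is essentially due to Fletcher [8].

LEMMA 3.1. *(a) Let $X\in\mathcal P$ satisfy $X\hat s=\hat y$. If $\theta X\preceq G\preceq\theta'X$ with $0<\theta\le1\le\theta'$, then $\theta X\preceq G_+\preceq\theta'X$.*

*(b) We have*

$$|y-Bs|^2_{S_+^{-1}}\le5\,\omega(1+\omega)^3\,|s|_S^2. \tag{3.2}$$

*Proof.* The quadratic forms of the BFGS and DFP matrices at $v$ are

$$(\hat y^tv)^2/b+\min_t|v-t\hat s|_G^2\qquad\text{and}\qquad(\hat y^tv)^2/b+|\Pi v|_G^2.$$

Both equal $|v|_X^2$ when $G=X$. The first gives the lower bound in (a) and the second gives the upper bound.

In the norm $|\cdot|_G$ the projection $\Pi$ has the same norm as $I-\Pi$, namely $\sqrt{ah}/b$. Hence

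$$G_+\preceq\frac hb\Big(1+\frac ab\Big)G\preceq\frac{(3+\omega)^2}4\,G.$$

By duality the same inequality holds between $G_+^{-1}$ and $G^{-1}$. By (2.3) it then holds between $S_+^{-1}$ and $S^{-1}$. So the left side of (3.2) is at most $(3+\omega)^2\omega b/4$. Finally,

$$(b-|s|_S^2)^2=\big(s^t(y-Bs)\big)^2\le\omega b\,|s|_S^2,$$

which gives $b\le(2+\omega)|s|_S^2$. This proves (3.2). $\square$

For $G,X\in\mathcal P$ let $e^{\ell_1},\dots,e^{\ell_N}$ be the eigenvalues of $X^{-1}G$, and put $\operatorname{d}(G,X)=\sum|\ell_i|$. With the BFGS, DFP and Hoshino updates we associate the nonnegative potentials

$$\Psi_B(G,X)=\operatorname{tr}(XG^{-1})-\log\det(XG^{-1})-N,\qquad\Psi_D(G,X)=\Psi_B(G^{-1},X^{-1}),$$

$$\Psi_H(G,X)=\log\frac{\det\big((G+X)/2\big)^2}{\det G\,\det X}=\sum2\log\cosh(\ell_i/2).$$

From the eigenvalues we see that

$$\Psi_H(G,X)\le\operatorname{d}(G,X)\ \text{ always},\qquad\Psi_B(G,X)\le\operatorname{d}(G,X)\ \text{ if }X\preceq G. \tag{3.3}$$

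LEMMA 3.2. *Let $X\in\mathcal P$ satisfy $X\hat s=\hat y$, and let $\Psi$ be the potential of the update in use. Then*

$$\Psi(G_+,X)\le\Psi(G,X)-\tfrac14\log(1+\omega). \tag{3.4}$$

*Proof.* Put $a'=a/b$ and $h'=h/b$. Then $a'h'\ge1$ and $1+\omega=a'+h'-1$.

For BFGS we argue as in [26]. We have $G_+^{-1}=\Pi G^{-1}\Pi^t+\hat s\hat s^t/b$ and $\Pi^tX\Pi=X-\hat y\hat y^t/b$. Hence $\Psi_B$ decreases by $h'-1+\log a'$. The difference between this quantity and $\frac14\log(a'+h'-1)$ increases with $h'$, so we may take $h'=1/a'=e^{-u}$. It remains to prove that

$$e^{-u}-1+u\ge\tfrac14\log(2\cosh u-1).$$

The right side is even, and the left side is smaller at $|u|$ than at $-|u|$. So let $u\ge0$. Both sides vanish at $0$. The derivative of the right side is

$$\frac{(1-e^{-u})(1+e^{-u})}{4(1-e^{-u}+e^{-2u})}\le1-e^{-u},$$

and $1-e^{-u}$ is the derivative of the left side. The DFP case follows by duality.

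For the Hoshino update, $G_++X$ is the BFGS update of $G+X$ with the pair $(\hat s,2\hat y)$. Its determinant is therefore $2b/(a+b)$ times that of $G+X$. Consequently

$$\Psi_H(G,X)-\Psi_H(G_+,X)=\log\frac{(1+a')(1+h')}4. \tag{3.5}$$

This is at least $\log(1+\omega/4)\ge\frac14\log(1+\omega)$. $\square$

The next lemma handles pairs that a fixed matrix fits only approximately, and changes of that matrix.

LEMMA 3.3. *(a) For all $G,X,X'\in\mathcal P$ we have $|\Psi_H(G,X)-\Psi_H(G,X')|\le\operatorname{d}(X,X')$.*

*(b) If $X\in\mathcal P$ has defect $\omega_*$ on the pair, then some $\bar X\in\mathcal P$ satisfies $\bar X\hat s=\hat y$ and $\operatorname{d}(X,\bar X)\le2\sqrt{\omega_*}$.*

*(c) Let $A,A'\in\mathcal S$ have symmetric parts at least $\tau I$ and $\tau'I$, with $\tau,\tau'>0$. Then each eigenvalue $e^\ell$ of $\hat A^{-1}\hat A'$ satisfies $2\sinh(|\ell|/2)\le|A'-A|/\sqrt{\tau\tau'}$.*

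*Proof.* (a) After a congruence, $X=I$ and $X'=e^Y$ with $Y$ diagonal. Along $X_t=e^{tY}$ the derivative of $\Psi_H(G,X_t)$ is

$$\operatorname{tr}\Big(Y\big[2X_t^{1/2}(G+X_t)^{-1}X_t^{1/2}-I\big]\Big).$$

The matrix in brackets has norm at most one, so the derivative is at most $\sum|Y_{ii}|$ in absolute value.

(b) Let $\bar X$ be the Hoshino update of $X$. Apply (3.5) with $(X,\bar X)$ in place of $(G,X)$. The inequality of the means gives $\Psi_H(X,\bar X)\le2\log(1+\omega_*/4)$. At most two of the $\ell_i$ are nonzero, so convexity gives

$$\Psi_H(X,\bar X)\ge4\log\cosh\big(\operatorname{d}(X,\bar X)/4\big).$$

Hence $\sinh^2(\operatorname{d}(X,\bar X)/4)\le\omega_*/4$.

(c) Choose $\hat s\ne0$ with $\hat y=\hat A'\hat s=e^\ell\hat A\hat s$. Then $y=A's$. By (3.1), the defect of $\hat A$ on this pair equals $e^\ell+e^{-\ell}-2$ and is at most $|A'-A|^2/(\tau\tau')$. $\square$

LEMMA 3.4. *If $k\ge1$ numbers $\omega_j\ge0$ satisfy $\sum\log(1+\omega_j)\le\Theta$, then $\prod\omega_j(1+\omega_j)^3\le e^{4\Theta}(\Theta/k)^k$.*

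*Proof.* Use $\omega\le(1+\omega)\log(1+\omega)$ and the inequality of the means. $\square$

**4. Local and superlinear convergence.** We return to (1.1) and take $\varphi=L(\cdot,\cdot,c)$, so that $F=(\nabla_xL,-g)$. Let $z_*=(x_*,\lambda_*)$ solve (1.2). Our assumptions are the following.

**A1.** The second derivatives of $f$ and $g$ exist and are Lipschitz continuous near $x_*$.

**A2.** $\nabla g(x_*)$ has rank $m$.

**A3.** $W=\nabla_x^2L(x_*,\lambda_*,c)$ is positive definite.

Under the second order sufficiency condition, A3 holds for all large $c$ [2].

Let $\kappa\ge2$ be such that $[1/\kappa,\kappa]$ contains $\varepsilon_{-1}$, the eigenvalues of $W$ and $G_0$, and the singular values of $\nabla g(x_*)$. Put $A=F'(z_*)$ and $E=\operatorname{diag}(0,I)$. For $\varepsilon>0$ the matrix $A+\varepsilon E$ lies in $\mathcal S$. Its exchange is

$$X_\varepsilon=X_0+\varepsilon E,$$

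where $X_0\succeq0$ is (2.2) with $P=W$, $V=\nabla g(x_*)$ and $Q=0$.

By the *exchange method with radius $\Delta$* we mean (1.4)–(1.8) with $(p_k,-g_k)=F^{z_0,\Delta}(z_k)$. It stops if this vector vanishes.

THEOREM 4.1. *There is an absolute constant $C_0$ with the following property. Assume A1–A3, and let $F'$ have Lipschitz constant $L_2$ on the ball of radius $2\Delta$ about $z_*$. Suppose that*

$$2|z_0-z_*|\le\Delta\qquad\text{and}\qquad L_2\Delta\le(\kappa N)^{-C_0}. \tag{4.1}$$

*Then the exchange method with radius $\Delta$ and any one of the updates (1.9)–(1.11) is well defined. The sequences $\{G_k\}$ and $\{G_k^{-1}\}$ are bounded, and $\varepsilon_k$ changes at most $C_0\log\kappa$ times. The iterates reach $z_*$ or converge to it q-superlinearly, and*

$$|z_k-z_*|\le e^{3\Theta}\Big(\frac{65\,\Theta}k\Big)^{k/2}|z_0-z_*|\qquad(k\ge1) \tag{4.2}$$

*with a number $\Theta\le(\kappa N)^{C_0}$ that does not depend on $z_0$.*

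*For the Hoshino update we can take $\Theta\le C_0N\log\kappa$. The same is true for the BFGS update if $G_0\succeq X_{\varepsilon_{-1}}$.*

*Proof.* The letter $C$ denotes absolute constants, and $\tilde F=F^{z_0,\Delta}$. Let $B_k\in\mathcal S$ have exchange $G_k$ and symmetric part $S_k$. Put

$$s_k=z_{k+1}-z_k,\qquad y_k=\tilde F(z_{k+1})-\tilde F(z_k)+\varepsilon_kEs_k.$$

Then (1.7) is the exchange of $(s_k,y_k)$. With $\zeta_k=\lambda_{k+1}-\lambda_k$, equations (1.5) and (1.6) say that

$$G_k(-p_k,\zeta_k)=(x_{k+1}-x_k,\ g_k+\varepsilon_k\zeta_k).$$

By Lemma 2.1 this means

$$(B_k-\varepsilon_kE)s_k=-\tilde F(z_k),\qquad\text{so that}\qquad y_k-B_ks_k=\tilde F(z_{k+1}). \tag{4.3}$$

By Lemma 2.2, $\tilde F(z)-Az$ has Lipschitz constant $5L_2\Delta$ on $R^N$. Also $\tilde F(z_*)=0$, and $|A|,|A^{-1}|\le\kappa^C$. If $C_0$ is large, it follows that

$$\kappa^{-C}|z-z_*|\le|\tilde F(z)|\le\kappa^C|z-z_*|\qquad\text{for all }z. \tag{4.4}$$

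In particular the method stops only at $z_*$, and otherwise $s_k\ne0$. Define

$$\eta_k=|y_k-(A+\varepsilon_kE)s_k|/|s_k|,$$

so that $\eta_k\le5L_2\Delta$. Let $\omega_k$ be the defect of $G_k$ on the $k$th pair.

We shall choose $M\le(\kappa N)^C$ and prove by induction on $k$ that

$$M\sum_{j<k}\eta_j\le1. \tag{4.5}$$

This is trivial for $k=0$. We assume it for some $k$ and draw three consequences.

*Bounds on the matrices.* By (2.2) and (2.5) there is $\theta=\kappa^{-C}$ with $\theta X_{\varepsilon_{-1}}\preceq G_0\preceq\theta^{-1}X_{\varepsilon_{-1}}$. Put $\underline\varepsilon=\theta\kappa^{-3}/8$ and require $M\ge9/\underline\varepsilon$. We claim that for $j\le k$,

$$\varepsilon_j\ge\underline\varepsilon,\qquad\frac\theta{\pi_j}X_{\varepsilon_j}\preceq G_j\preceq\frac{\pi_j\varepsilon_{-1}}{\theta\varepsilon_j}X_{\varepsilon_j}, \tag{4.6}$$

where $\pi_j=\exp\big(6\sum_{i<j}\eta_i/\underline\varepsilon\big)\le2$.

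Suppose that $\varepsilon_{j-1}\ge\underline\varepsilon$ and that the bounds on $G_j$ hold with $\varepsilon_{j-1}$ in place of $\varepsilon_j$. This is so for $j=0$. The bounds persist when $\varepsilon$ is reduced, since $X_\varepsilon$ increases with $\varepsilon$ and $X_\varepsilon/\varepsilon$ decreases. The lower right block of $X_0$ is at least $\kappa^{-3}I$, so $D_j\succeq4\underline\varepsilon I$. Rule (1.4) then gives $\varepsilon_j\ge\underline\varepsilon$, and (4.6) holds for $j$.

Now let $j<k$. The symmetric part of $A+\varepsilon_jE$ is at least $\underline\varepsilon I$. Hence $s_j^ty_j\ge\underline\varepsilon|s_j|^2/2>0$, and the update is defined. By (3.1) the defect of $X_{\varepsilon_j}$ on this pair is at most $2\eta_j^2/\underline\varepsilon^2$. Lemma 3.3(b) gives $\bar X_j$ with

$$\bar X_j\hat s_j=\hat y_j,\qquad\operatorname{d}(X_{\varepsilon_j},\bar X_j)\le3\eta_j/\underline\varepsilon.$$

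Pass from $X_{\varepsilon_j}$ to $\bar X_j$ in (4.6), apply Lemma 3.1(a), and pass back. This costs a factor $\exp(6\eta_j/\underline\varepsilon)$ and gives the bounds on $G_{j+1}$ with $\varepsilon_j$. The claim follows.

In particular, $\varepsilon_j$ changes at most $C\log\kappa$ times. The matrices $G_j$, $S_j$, $X_{\varepsilon_j}$ and $\bar X_j$ have their eigenvalues in $[1/\beta,\beta]$, with $\beta=\kappa^C$.

*A bound on the defects.* On matrices with such eigenvalues each potential is bounded by $(\kappa N)^C$, and has Lipschitz constant $(\kappa N)^C$ in its second argument. Apply Lemma 3.2 with $\bar X_j$. For a suitable $M$, which we now fix,

$$\Psi(G_{j+1},X_{\varepsilon_j})\le\Psi(G_j,X_{\varepsilon_j})-\tfrac14\log(1+\omega_j)+M\eta_j\qquad(j<k).$$

Each change of $\varepsilon$ raises the potential by at most $(\kappa N)^C$. Summation gives

$$\sum_{j<k}\log(1+\omega_j)\le\Theta \tag{4.7}$$

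with $\Theta\le(\kappa N)^C$, independent of $k$ and $z_0$.

For $\Psi_B$ and $\Psi_H$ we can do better. We have $\det X_\varepsilon=\varepsilon^m/\det W$, while $\operatorname{tr}(X_\varepsilon G^{-1})$ and $\det(G+X_\varepsilon)$ increase with $\varepsilon$. So reducing $\varepsilon$ to $\varepsilon'$ raises either potential by at most $m\log(\varepsilon/\varepsilon')$. For these two updates we may therefore take

$$\Theta=4\big[\Psi(G_0,X_{\varepsilon_{-1}})+m\log(\varepsilon_{-1}/\underline\varepsilon)+1\big].$$

By (3.3), this is at most $CN\log\kappa$ in the two cases named in the theorem.

*A bound on the residuals.* Put $\rho_j=|\tilde F(z_j)|_{S_j^{-1}}$. By (2.3), and since $D_j^{-1}\preceq(G_j^{-1})_{22}$,

$$\rho_j^2\ge|p_j|^2_{H_j}+|g_j|^2_{D_j^{-1}}.$$

We have $D_j\succeq2\varepsilon_jI$ and $K_jD_j^{-1}K_j^t\preceq H_j$. Hence (1.5) gives $|\zeta_j|_{D_j}\le2|g_j|_{D_j^{-1}}+2|p_j|_{H_j}$. Since the exchange preserves the inner product of a pair,

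$$|s_j|_{S_j}=|(-p_j,\zeta_j)|_{G_j}\le|p_j|_{H_j}+|\zeta_j|_{D_j}\le\sqrt{13}\,\rho_j.$$

Together with (4.3) and (3.2), this yields

$$\rho_{j+1}^2\le65\,\omega_j(1+\omega_j)^3\rho_j^2\qquad(j<k). \tag{4.8}$$

Lemma 3.4 and (4.4) now give

$$|z_j-z_*|\le\kappa^Ce^{2\Theta}(65\Theta/j)^{j/2}|z_0-z_*|\qquad(1\le j\le k).$$

We enlarge $\Theta$, if necessary, so that $\kappa^C\le e^\Theta$. Then (4.2) holds up to the index $k$.

*The induction step.* For $300\Theta\le j\le k$, (4.2) gives $|z_j-z_*|\le2^{-j}\Delta/2$. These iterates lie in the ball on which $\tilde F=F$. Hence $\eta_j\le2^{-j}L_2\Delta$ for $300\Theta\le j<k$. Using $\eta_j\le5L_2\Delta$ for the other indices, we obtain

$$\sum_{j\le k}\eta_j\le5(300\Theta+3)L_2\Delta.$$

By (4.1) this is at most $1/M$ when $C_0$ is large. So (4.5) holds for every $k$.

Finally, (4.7) shows that $\omega_k\to0$. The q-superlinear convergence follows from (4.8), (4.4) and the bounds on $S_k$. $\square$

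COROLLARY 4.2. *Assume A1–A3, and let $G_0\in\mathcal P$ and $\varepsilon_{-1}>0$ be arbitrary. If $z_0$ is close enough to $z_*$, the conclusions of Theorem 4.1 hold for (1.4)–(1.8) with no truncation.*

*Proof.* Fix a $\Delta$ small enough for the theorem. The factor in (4.2) never exceeds $e^{15\Theta}$. If $|z_0-z_*|\le e^{-15\Theta}\Delta/2$, all iterates lie within $\Delta$ of $z_0$, so the truncation is never active. $\square$

Thus the truncation serves only to enlarge the neighborhood. Note that the q-superlinear rate is for the pair $(x,\lambda)$. We do not obtain the rate in $x$ alone that is proved in [3, 10] for methods that use $\nabla g$.

**5. Global convergence for convex problems.** Let $Z\subset R^N$ be closed and convex, with normal cone $N_Z(z)$. We consider

$$0\in F(z)+N_Z(z). \tag{5.1}$$

A member of $F(z)+N_Z(z)$ is called a *residual* at $z$, and we use the same word for other maps in place of $F$. In this section A1–A3 are replaced by two assumptions. The second involves the starting point $u_0\in Z$ and a parameter $\alpha_0>0$.

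**B1.** The function $\varphi$ is twice continuously differentiable near $Z$, with $\nabla_x^2\varphi\succeq0$ and $\nabla_\lambda^2\varphi\preceq0$ on $Z$. The solution set $Z_*$ of (5.1) is not empty.

**B2.** For some $R\ge\max\{\operatorname{dist}(u_0,Z_*),\,|F(u_0)|/\alpha_0\}$, the Jacobian $F'$ has Lipschitz constant $L_2$ on $\Omega=\{z\in Z:|z-u_0|\le21R\}$.

By B1, $F$ is monotone on $Z$. Let $L_1$ be the maximum of $|F'|$ on $\Omega$.

The main example is a convex program with convex inequalities and affine equalities. There $\varphi$ is the ordinary Lagrangian, and $Z$ imposes the signs of the multipliers.

A *secant step* for a map $\Phi$ starts from $z\in Z$ and $G=\hat B$. It finds the unique $s$ with

$$0\in\Phi(z)+Bs+N_Z(z+s), \tag{5.2}$$

sets $y=\Phi(z+s)-\Phi(z)$, and moves to $z+s$. It then applies the Hoshino update to $G$ with the exchange of $(s,y)$. The vector $w=y-Bs$ is a residual of $\Phi$ at the new point. If $s=0$, we leave $G$ unchanged and put $\omega=0$.

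For a convex program, Lemma 2.1 reduces (5.2) to a quadratic program in $\lambda$ with Hessian $D$ and sign constraints only, followed by (1.6). When $Z=R^N$, a step costs $O(N^2)$ operations.

The *proximal exchange method* is as follows. The matrix $G$ is carried through all steps and is never reset.

Given $u_0\in Z$, $G_0\in\mathcal P$, $\alpha_0>0$ and $\gamma>0$, set $u=u_0$ and $v=F(u_0)$.

For $j=0,1,\dots$ (*stage* $j$), stop if $v=0$, and otherwise do the following.

1. Put $u_j=u$, $v_j=v$ and
$$\alpha_j=2^{-j}\alpha_0,\quad\xi_j=2^{-j-4},\quad\mu_j=\sqrt{\gamma|v_j|},\quad\tau_j=\alpha_j+\mu_j,\quad\Delta_j=2|v_j|/\tau_j.$$

2. (*A round.*) Starting from $z=u$, take secant steps for
$$\Phi(z)=F^{u,\Delta_j}(z)+\alpha_j(z-u_j)+\mu_j(z-u)$$
until $|w|\le\xi_j\alpha_j|v|/(4\tau_j)$. Replace $v$ by $w-\mu_j(z-u)$, and then $u$ by $z$.

3. If $|v|>\xi_j|v_j|$, return to 2. Otherwise replace $v$ by $v-\alpha_j(u-u_j)$ and end the stage.

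Each secant step uses one evaluation of $F$. Put

$$\Lambda_0=\log\big(2+N+L_1+\gamma+R+\alpha_0+\alpha_0^{-1}+|G_0|+|G_0^{-1}|\big).$$

THEOREM 5.1. *Assume B1 and B2, and let $\gamma\ge6000NL_2$. Then each stage is finite, $v_j$ is a residual of (5.1) at $u_j$, and $\{u_j\}$ ends at or converges to a solution. For $\delta>0$ put $\Lambda=\Lambda_0+\log(1+1/\delta)$.*

*(a) The method reaches $|v_j|\le\delta$ within*

$$O\big(N\Lambda+\Lambda^3+\Lambda^2R\sqrt{\gamma/\delta}\,\big) \tag{5.3}$$

*evaluations of $F$, where the constant is absolute.*

*(b) Suppose that for some $\sigma\ge1/\alpha_0$ we have $\operatorname{dist}(z,Z_*)\le\sigma|v|$ whenever $z\in\Omega$ and $v$ is a residual at $z$. Then the number of evaluations is also*

$$O\big(N\Lambda+\Lambda^3(1+\sqrt{\gamma R\sigma}\,)\big), \tag{5.4}$$

*again with an absolute constant. Moreover, there is $c_1>0$ such that for all large $T$, the most recent $v_j$ after $T$ steps satisfies $|v_j|\le T^{-c_1T}$.*

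The method does not use $\sigma$ or $L_1$, and $L_1$ enters the bounds only through a logarithm. The hypothesis of (b) holds for strongly convex-concave functions. It also holds for every solvable convex quadratic program, by Robinson's theorem that polyhedral multifunctions are upper Lipschitz [23].

We first analyze the rounds and stages and then count the steps. Both lemmas are under the hypotheses of the theorem. Put

$$\eta_j=\frac{3L_2\Delta_j}{\tau_j}=\frac{6L_2|v_j|}{\tau_j^2}\le\frac{6L_2}\gamma\le\frac1{1000N}. \tag{5.5}$$

LEMMA 5.2. *As far as the method has run, $F$ is evaluated only in $\Omega$, and $v_j$ is a residual at $u_j$. Furthermore,*

$$|v_j|\le6R\alpha_j, \tag{5.6}$$

$$|v_{j+1}|\le\alpha_j\operatorname{dist}(u_j,Z_*)+2\xi_j|v_j|, \tag{5.7}$$

$$|u_{j+1}-z_*|\le|u_j-z_*|+6R\xi_j\quad\text{for all }z_*\in Z_*, \tag{5.8}$$

*and $\tau_{j+1}\le(1+\xi_j)\tau_j$. Stage $j$ has at most $1+2(\tau_j/\alpha_j)\log(1/\xi_j)$ rounds. It has only one round if $\mu_j/\tau_j\le\xi_j/2$.*

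*Proof.* We use induction on the stages and, within a stage, on the rounds. For $j=0$, (5.6) follows from B2.

Let $\bar z$ be the solution nearest to $u_0$. Since $\sum\xi_j=1/8$, (5.8) for the earlier stages gives $|u_j-\bar z|\le2R$. Put $F_j(z)=F(z)+\alpha_j(z-u_j)$, and let $\bar u$ solve (5.1) with $F_j$ in place of $F$. The proximal point inequality [25] states that

$$|\bar u-z_*|^2+|\bar u-u_j|^2\le|u_j-z_*|^2\qquad(z_*\in Z_*). \tag{5.9}$$

At the start of a round, $v$ is a residual of $F_j$ at $u$ with $|v|\le|v_j|$. Strong monotonicity gives $|u-\bar u|\le|v|/\alpha_j\le6R$. Hence $|u-u_0|\le9R$. Since $\Delta_j\le12R$, the points of $Z$ within $\Delta_j$ of $u$ lie in $\Omega$. By Lemma 2.2,

$$\Phi(z)-(F'(u)+\tau_jI)z\ \text{ has Lipschitz constant }\eta_j\tau_j\text{ on }Z. \tag{5.10}$$

Thus $\Phi$ is strongly monotone with modulus $(1-\eta_j)\tau_j$. The last point $z$ of the round satisfies

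$$|z-u|\le\frac{|v|+|w|}{(1-\eta_j)\tau_j}\le\Delta_j.$$

So the truncation is inactive at $z$, and $v_+=w-\mu_j(z-u)$ is a residual of $F_j$ there. The monotonicity of $F$ now sharpens the estimate to $|z-u|\le(|v|+|w|)/\tau_j$. Therefore

$$|v_+|\le\frac{\mu_j}{\tau_j}|v|+2|w|\le\Big(\frac{\mu_j}{\tau_j}+\frac{\xi_j\alpha_j}{2\tau_j}\Big)|v|\le\Big(1-\frac{\alpha_j}{2\tau_j}\Big)|v|.$$

This proves both statements about the number of rounds.

At the end of the stage $|u_{j+1}-\bar u|\le\xi_j|v_j|/\alpha_j$. The vector $v_{j+1}$ is a residual of $F$, and

$$|v_{j+1}|\le\xi_j|v_j|+\alpha_j|u_{j+1}-u_j|.$$

With (5.9) these inequalities give (5.7) and (5.8). From (5.7) we obtain $|v_{j+1}|\le(2+\frac34)R\alpha_j\le6R\alpha_{j+1}$.

Finally, the strong monotonicity of $F_j$ gives $\alpha_j|u_{j+1}-u_j|\le(1+\xi_j)|v_j|$. Hence $|v_{j+1}|\le(1+2\xi_j)|v_j|$, and $\tau_{j+1}\le(1+\xi_j)\tau_j$. $\square$

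LEMMA 5.3. *Suppose that the first $T$ secant steps belong to the first $J$ stages and meet $M$ rounds. Then, with an absolute constant,*

$$T=O\big((N+M)(\Lambda_0+J)\big).$$

*Proof.* In a round of stage $j$ with center $u$, let $X$ be the exchange of $F'(u)+\tau_jI\in\mathcal S$. By (5.10), each nonzero step of the round has $s^ty\ge(1-\eta_j)\tau_j|s|^2$. The defect of $X$ on it is at most $\eta_j^2/(1-\eta_j)$. Lemmas 3.2 and 3.3(a),(b) give

$$\Psi_H(G_+,X)\le\Psi_H(G,X)-\tfrac14\log(1+\omega)+5\eta_j.$$

Between rounds $X$ changes, and we apply Lemma 3.3(a),(c). Moving the center changes $F'(u)$ by at most $L_2\Delta_j$, and so raises the potential by at most $N\eta_j/3$. Changing $\tau_j$ raises it by at most $N|\log(\tau_{j+1}/\tau_j)|$. Since $\tau_{j+1}\le(1+\xi_j)\tau_j$, the sum of these absolute logarithms is at most $1+\log(\tau_0/\alpha_J)$. The initial potential is $O(N\Lambda_0)$, by (3.3), (2.2) and (2.5).

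Let $T_j$ of the steps and $M_j$ of the rounds belong to stage $j$. We conclude that

$$\sum\log(1+\omega)\le\Theta:=CN(\Lambda_0+J)+\sum_{j<J}(20T_j+2NM_j)\eta_j, \tag{5.11}$$

where the first sum runs over all $T$ steps and $C$ is absolute.

Next we bound the matrices. By (1.11) and duality,

$$G_+\preceq G+2\hat y\hat y^t/b,\qquad G_+^{-1}\preceq G^{-1}+2\hat s\hat s^t/b.$$

Here $b\ge\alpha_J|s|^2/2$, $|\hat s|^2+|\hat y|^2=|s|^2+|y|^2$, and $|y|\le(L_1+3\tau_0)|s|$. So all the matrices $G$, and by (2.3) all the matrices $S$, have their eigenvalues in $[1/\beta,\beta]$, where

$$\log\beta=O(\Lambda_0+J+\log T).$$

Suppose that a step starts at a point where $\Phi$ has the residual $w$. At the start of a round we take $w=v$. The monotonicity of $N_Z$ and (5.2) give $s^tBs\le-w^ts$, so that $|s|_S\le|w|_{S^{-1}}$. By (3.2), the next residual satisfies

$$|w_+|^2_{S_+^{-1}}\le5\,\omega(1+\omega)^3\,|w|^2_{S^{-1}}.$$

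Discard the last counted step of each round. This leaves $T'=T-M$ steps, after each of which the stopping test failed. In each round the product of $5\omega(1+\omega)^3$ over the remaining steps is therefore at least $\Gamma^{-2}$, where

$$\Gamma=4\beta\max_{j<J}\frac{\tau_j}{\xi_j\alpha_j},\qquad\log\Gamma=O(\Lambda_0+J+\log T).$$

If $T'>0$, we multiply over the rounds and use Lemma 3.4 to obtain

$$T'\log\frac{T'}{5\Theta}\le4\Theta+2M\log\Gamma. \tag{5.12}$$

When $T'\ge20\Theta$, this implies $T'\le2M\log\Gamma$. In all cases, therefore,

$$T\le M+20\Theta+2M\log\Gamma.$$

By (5.5), the last sum in (5.11) contributes at most $0.4T+M$ to $20\Theta$. Hence

$$T=O\big((N+M)(\Lambda_0+J)+M\log T\big).$$

The inequality $\log T\le\log(C'M)+T/(C'M)$, with $C'$ a large absolute constant, lets us replace $\log T$ by $\log M$. Finally, Lemma 5.2 gives $\tau_j/\alpha_j\le1+\sqrt{6\gamma R/\alpha_j}$, and so

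$$M=O\big(J^2+J\sqrt{\gamma R/\alpha_J}\,\big). \tag{5.13}$$

Thus $\log M=O(\Lambda_0+J)$, and the lemma follows. $\square$

*Proof of Theorem 5.1.* Lemma 5.3 and (5.13) bound $T$ in terms of $J$, so every stage is finite. Suppose that the method does not stop. By (5.8) the sequence $\{u_j\}$ is bounded, and by (5.6) each of its limit points solves (5.1). Applying (5.8) to one limit point shows that the whole sequence converges to it.

(a) We may assume that $6R\alpha_0>\delta$. Take $J=\lceil\log_2(6R\alpha_0/\delta)\rceil$. Then $|v_J|\le\delta$, $J=O(\Lambda)$ and $1/\alpha_J\le12R/\delta$. Lemma 5.3 and (5.13) give (5.3).

(b) By (5.7),

$$|v_{j+1}|\le(\sigma\alpha_j+2\xi_j)|v_j|. \tag{5.14}$$

If $\alpha_j\ge1/(16\sigma)$, then (5.6) gives $|v_j|/\alpha_j^2\le96R\sigma$. If $\alpha_j<1/(16\sigma)$, then $j\ge1$ and $\sigma\alpha_{j-1}+2\xi_{j-1}\le1/4$. In that case (5.14) gives $|v_j|/\alpha_j^2\le|v_{j-1}|/\alpha_{j-1}^2$.

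Hence $\tau_j/\alpha_j\le1+\sqrt{96\gamma R\sigma}$ for all $j$, and $M=O\big(J^2(1+\sqrt{\gamma R\sigma})\big)$. Lemma 5.3 now gives (5.4).

For the last assertion we let $J\to\infty$ and allow constants to depend on the problem. Let $T$ be the number of steps in the first $J$ stages. The factor in (5.14) is $O(2^{-j})$, so

$$\log(1/|v_J|)\ge\tfrac12J^2\log2-O(J). \tag{5.15}$$

It follows that $\mu_j/\alpha_j$ and $\eta_j$ decrease faster than any geometric sequence. By Lemma 5.2 all late stages have one round, so $M=O(J)$. Lemma 5.3 then gives $T=O(J^2)$.

Consequently the last sum in (5.11) stays bounded, $\Theta=O(J)$ and $\log\Gamma=O(J)$. The right side of (5.12) is $O(J^2)$. If $T'\ge J^{3/2}$, the logarithm on its left is at least $\frac12\log J-O(1)$. In either case $T=O(J^2/\log J)$, and so $T\log T=O(J^2)$.

The same estimate holds for every step count reached during stage $J$, since such a count is at most the total for the first $J+1$ stages. Comparison with (5.15) completes the proof. $\square$

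The constants above were chosen to keep the proofs short, and we report no numerical experiments. The global theorem is proved for the Hoshino update only. Its proof depends on Lemma 3.3(a), which does not hold for the BFGS and DFP potentials.
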